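\documentclass[12pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{df}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Leb}{\mathrm{Leb}}

\title{\bf Sharp Conditions for Posterior Robustness of the Correlation-Intact Sandwich Mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outliers in a data matrix may occupy single cells, and cells in different columns may be contaminated in a coordinated way. The correlation-intact sandwich mixture is known to reject element-wise outliers along almost every straight line to infinity, under polynomial moment conditions on the prior. We first weaken these conditions and show that, under a mild requirement on the non-outliers, a single moment of the precision matrix suffices and has optimal order. We then consider all data, with outliers diverging at arbitrary rates. For $n$ observations and an inverse-Wishart prior with $\nu$ degrees of freedom, the posterior is robust if and only if an index of the outlier pattern is smaller than $n+\nu$. In that case the total variation error has exact order $1/\log y_*$, where $y_*$ is the size of the smallest outlier. Otherwise the posterior of the covariance matrix can be driven to infinity. We deduce the exact breakdown number, and the exact critical rate for independently located outliers with adversarial values. This rate exceeds $1/2$ in every dimension and tends to $1/2$ as the dimension grows.
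\end{abstract}

\noindent{\bf Key words}: Breakdown; Element-wise contamination; Inverse-Wishart prior; Log-Pareto distribution; Posterior robustness.

\section{Introduction}

A Bayesian model is called posterior robust if observations that move to infinity eventually drop out of the posterior. With multivariate responses this property is harder to secure than with scalar ones. A covariance matrix with one large eigenvalue can accommodate many extreme cells at once, provided that they are aligned. Whether outliers are rejected may therefore depend on where they lie in the data matrix and on how their values are related.

For scalar responses, posterior robustness under log-regularly varying errors was established by Desgagn\'e (2015), Gagnon et al.\ (2020) and Hamura et al.\ (2022); see also Hamura et al.\ (2024) and Gagnon (2025). For vector responses, Hamura et al.\ (2025) introduced the correlation-intact sandwich mixture (CSM) and proved that it rejects element-wise outliers. Their theorem assumes polynomial moments of the coefficients, the variances and the precision matrix. It concerns outliers that diverge along a straight line, and it excludes an unspecified null set of such lines. The most natural aligned configurations, such as a common shift of several cells, form a null set and are not covered.

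The closest later work is that of Arashi and Sadeghkhani (2026), who study entire outlying rows under two other models and a horseshoe-type prior. They obtain total variation limits when the number of outlying rows is small, and show that many rows with a common direction are absorbed by the covariance matrix. For vector responses a gap remains between their two conditions. The danger of outliers near a subspace is classical for M-estimators of scatter (Maronna, 1976; D\"umbgen and Tyler, 2005), and element-wise breakdown of point estimators is discussed by Raymaekers and Rousseeuw (2023).

We improve the theorem of Hamura et al.\ (2025) in two respects. Theorem~\ref{thm:ae} obtains their conclusion under strictly weaker conditions, which allow an arbitrary proper prior for the coefficients when there are enough non-outliers. Theorem~\ref{thm:main}, our main result, treats the inverse-Wishart prior used with the CSM in practice. It gives a necessary and sufficient condition for robustness, with no exceptional set and no restriction on the paths of the outliers, together with the exact rate of convergence. Theorems~\ref{thm:number} and~\ref{thm:random} evaluate the condition for adversarial and for random locations.

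Section~\ref{sec:model} recalls the model, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} lists what remains open. All proofs are in the Supplementary Materials that follow the references.

\section{Multivariate Model and Notions of Robustness}\label{sec:model}

\subsection{The correlation-intact sandwich mixture}

Index the cells of an $n\times p$ data matrix $y$ by $l=(i,k)$. The CSM can be written as
\[
y_l=x_l^\top\beta+t_lu_l,\qquad u_i=(u_{i,1},\dots,u_{i,p})^\top\sim{\rm N}_p(0,\Sigma),\qquad t_l\sim(1-\phi)\delta_1+\phi\pi,
\]
where all the $u_i$ and $t_l$ are independent, the $x_l\in\R^q$ are fixed, and
\[
\pi(t)=\frac{\gamma}{2|t|(1+\log|t|)^{a}}\one[|t|>1],\qquad a=1+\gamma,\quad\gamma>0 .
\]
Given $T_i={\rm diag}(t_{i,1},\dots,t_{i,p})$, row $i$ is normal with covariance $T_i\Sigma T_i$. The case $q=0$ is the graphical model. The prior $\Pi$ is a probability distribution for $\theta=(\beta,\Sigma,\phi)$, with $\Sigma>0$ and $\phi\in(0,1)$. It need not have a density, so a fixed $\phi$ is allowed.

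\subsection{Outliers and robustness}

The \emph{pattern} $\Lc$ is the set of outlying cells, and $m=|\Lc|\ge1$. Its complement is $\Kc$, and $\Kc(i)=\{k:(i,k)\in\Kc\}$. Put $y_*=\min_{l\in\Lc}|y_l|$. We compare the posterior $\Pi(\cdot\mid y)$ with
\[
\Pi_\Kc(d\theta)\propto\phi^m\,p(y_\Kc\mid\theta)\,\Pi(d\theta)
\quad\text{through}\quad
D(y)=\sup_A|\Pi(A\mid y)-\Pi_\Kc(A)| .
\]
For fixed $\phi$, $\Pi_\Kc$ is the posterior given the non-outliers. For unknown $\phi$, the factor $\phi^m$ records that $m$ outliers were seen, as in Arashi and Sadeghkhani (2026, Remark~5).

A \emph{ray} is a family $y=c+\omega d$, $\omega\to\infty$, with $d_l\ne0$ exactly for $l\in\Lc$. Theorem~2 of Hamura et al.\ (2025) assumes that $\phi$ is fixed and that
\begin{equation}\label{eq:old}
\E\Big[(1+\|\beta\|^{1+\kappa})\Big(1+\sum_k\Sigma_{kk}^{\kappa/2}\Big)\big(1+\sqrt{\tr\Sigma^{-1}}\big)\Big]<\infty
\quad\text{for some }\kappa>0 .
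\end{equation}
It concludes that the posterior density converges pointwise to that of $\Pi_\Kc$ along almost every ray. We also study a stronger property.

\begin{df}
The model is \emph{uniformly posterior robust} for $\Lc$ if, for every $y_\Kc$, we have $D(y)\to0$ as $y_*\to\infty$. The posterior \emph{explodes} along a sequence of data with fixed $y_\Kc$ if $\Pi(\tr\Sigma\le M\mid y)\to0$ for every $M$.
\end{df}

Explosion implies $D(y)\to1$.

\section{Theory of Posterior Robustness and Breakdown}\label{sec:theory}

\subsection{Robustness under general priors}

Non-outliers can take the place of prior moments. The following condition makes this precise.
\begin{itemize}
\item[(I)] Every column contains a non-outlier. For every $\beta\ne0$, at least two rows contain a cell $l\in\Kc$ with $x_l^\top\beta\neq0$.
\end{itemize}
The second part says that the design of the non-outliers keeps rank $q$ when any one row is deleted.

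\begin{thm}\label{thm:ae}
Suppose that either
\begin{equation}\label{eq:M1}
\E\Big[(1+\|\beta\|)\big(1+\sqrt{\tr\Sigma^{-1}}\big)\{\log(3+\|\beta\|+\tr\Sigma)\}^{am}\Big]<\infty,
\end{equation}
or that {\rm(I)} holds and
\begin{equation}\label{eq:M2}
\E\big[\sqrt{\tr\Sigma^{-1}}\big]<\infty .
\end{equation}
Then, for every $c_\Lc$ and almost all $(c_\Kc,d_\Lc)$, we have $D(c+\omega d)\to0$, and the posterior density with respect to $\Pi$ converges to that of $\Pi_\Kc$ at every $\theta$.

Under {\rm(I)} alone, for every proper prior and every $c_\Lc$, $D(c+\omega d)\to0$ locally in Lebesgue measure as a function of $(c_\Kc,d_\Lc)$.
\end{thm}

Condition (\ref{eq:old}) implies (\ref{eq:M1}), so the earlier theorem is a special case. Condition (\ref{eq:M2}) does not restrict $\beta$ or the upper tail of $\Sigma$. It admits Cauchy and horseshoe priors for $\beta$, which (\ref{eq:old}) excludes.

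\subsection{On necessity of the moment conditions}

The order of the moment in (\ref{eq:M2}) cannot be lowered. Neither can the exponent $am$ in (\ref{eq:M1}), if all patterns are to be covered.

\begin{prp}\label{prp:sharp}
Fix $\phi$. In each case below there is a prior density for $(\beta,\Sigma)$ that has the stated properties and for which $\limsup_{\omega\to\infty}D(c+\omega d)=1$ along almost every ray.
\begin{itemize}
\item[(a)] If $x_l\ne0$ for some $l\in\Lc$: $\Sigma$ is bounded, $\beta$ has all moments, and $\E[(\tr\Sigma^{-1})^{s/2}]<\infty$ for all $0<s<1$.
\item[(b)] If $\Kc=\emptyset$: condition (\ref{eq:M1}) holds with any smaller exponent in place of $am$.
\end{itemize}
\end{prp}

\subsection{Uniform robustness under the inverse-Wishart prior}

Let $\Pi_\nu$ be a prior under which $\beta$ has finite moments of all orders, and $\Sigma$ is independent of $(\beta,\phi)$ with density proportional to
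\[
|\Sigma|^{-(\nu+p+1)/2}\exp\{-\tr(S\Sigma^{-1})/2\},\qquad \nu>p-1,\quad S>0 .
\]
This includes the normal, inverse-Wishart and beta prior of Hamura et al.\ (2025).

Let $\Mc_\Lc$ be the set of real $n\times p$ matrices that vanish outside $\Lc$. For a matrix $U=(u_l)$, put $\Delta(U)=|I_p+U^\top U|^{1/2}$. We define the \emph{index} of the pattern by
\begin{equation}\label{eq:rho}
\rho(\Lc)=\inf\Big\{s\ge0:\ \sup_{U\in\Mc_\Lc}\Delta(U)^{-s}\prod_{l\in\Lc}(1+|u_l|)<\infty\Big\},
\end{equation}
with $\rho(\emptyset)=0$. It depends only on the positions of the outliers. Writing $\supp V$ for the set of non-zero cells of $V$, we show in Lemma~\ref{lem:index} that
\begin{equation}\label{eq:rank}
\frac{|\supp V|}{\rank V}\le\rho(\Lc)\le m\qquad\text{for all non-zero }V\in\Mc_\Lc .
\end{equation}

\begin{thm}\label{thm:main}
Under $\Pi_\nu$, for any design and any $\gamma$, the CSM is uniformly posterior robust for $\Lc$ if and only if $\rho(\Lc)<n+\nu$. More precisely:
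\begin{itemize}
\item[(i)] If $\rho(\Lc)<n+\nu$, then for every $y_\Kc$ there are $C_1,C_2>0$ such that
\[
\frac{C_1}{\log y_*}\le D(y)\le\frac{C_2}{\log y_*}
\]
for all $y_\Lc$ with $y_*$ sufficiently large.
\item[(ii)] If $\rho(\Lc)\ge n+\nu$, there is a sequence of values $y_\Lc$ with $y_*\to\infty$ along which the posterior explodes for every $y_\Kc$.
\item[(iii)] If a non-zero $V=(v_l)\in\Mc_\Lc$ satisfies $|\supp V|\ge(n+\nu)\rank V$, the posterior explodes along every ray with $d_l=v_l$ for $l\in\supp V$.
\end{itemize}
\end{thm}

The bivariate case illustrates where the threshold comes from. Suppose that $j$ rows equal $(\omega,\omega)$. Assigning these $2j$ cells to the log-Pareto component contributes a term of order $\{\omega(\log\omega)^a\}^{-2j}$ to the marginal likelihood. Assigning them to the normal component contributes a matrix $t$ density, which has order $\omega^{-(n+\nu)}$ because the outliers form a matrix of rank one. The second term dominates exactly when $2j\ge n+\nu$.

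Part (iii) shows that ``almost all'' cannot be replaced by ``all'' in Theorem~\ref{thm:ae} or in the theorem of Hamura et al.\ (2025). A small change of prior does remove the exceptional set.

\begin{cor}\label{cor:tilt}
The upper bound in Theorem~\ref{thm:main}(i) holds for every prior that is bounded by a multiple of some $\Pi_\nu$ with $\rho(\Lc)<n+\nu$. In particular, for any $\lambda>0$ and $\nu_0>p-1$, the prior proportional to $\exp(-\lambda\tr\Sigma)\Pi_{\nu_0}(d\theta)$ gives uniform posterior robustness for every pattern.
\end{cor}

\subsection{The breakdown number}

Let $R(\Lc)=\max\{|I||J|:I\times J\subset\Lc\}$ be the size of the largest submatrix that consists of outliers only.

\begin{thm}\label{thm:number}
Every pattern satisfies $R(\Lc)\le\rho(\Lc)\le\max\{R(\Lc),m/2\}$. Under $\Pi_\nu$ the following hold.
\begin{itemize}
\item[(i)] If $m<2(n+\nu)$, and in particular whenever $p\le2$, uniform posterior robustness is equivalent to $R(\Lc)<n+\nu$.
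\item[(ii)] If $np<n+\nu$, uniform posterior robustness holds for all patterns. Otherwise the smallest size of a pattern for which it fails is
\[
m^*=\min\{jk:\ j\in\{1,\dots,n\},\ k\in\{1,\dots,p\},\ jk\ge n+\nu\}.
\]
\end{itemize}
\end{thm}

The first simulation study of Hamura et al.\ (2025) has $n=200$ and $p=\nu=12$. With these values, any $211$ outlying cells are rejected, however they diverge. Adding $\omega$ to every cell of a $53\times4$ submatrix makes the posterior explode.

\subsection{Randomly located outliers}

Far more outliers are tolerated when their positions are random, even if their values are chosen adversarially afterwards.

\begin{thm}\label{thm:random}
Fix $p\ge2$ and the prior $\Pi_\nu$. Let $\Kc(1),\Kc(2),\dots$ be i.i.d.\ subsets of $\{1,\dots,p\}$ whose law is invariant under permutations. Put $N=|\Kc(1)|$, and let $\Lc_n$ be the pattern of the first $n$ rows. Then, almost surely,
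\[
\frac{\rho(\Lc_n)}{n}\to g=\max_{1\le r\le p}\frac1r\,\E\big[(p-N)\one[N<r]\big].
\]
Almost surely, for all large $n$, the model is uniformly posterior robust if $g<1$, and the posterior explodes along some ray if $g>1$.

If the cells are outlying independently with probability $\varepsilon$, then $g$ equals
\[
g_p(\varepsilon)=\max_{1\le r\le p}\frac{p\varepsilon}{r}\,\Pp\{{\rm Bin}(p-1,1-\varepsilon)<r\}.
\]
This function is strictly increasing. The root $\varepsilon_p$ of $g_p(\varepsilon)=1$ satisfies $\varepsilon_p>1/2$ for all $p$, and $\varepsilon_p\to1/2$ as $p\to\infty$.
\end{thm}

For example, $\varepsilon_2=2^{-1/2}$ and $\varepsilon_3=3^{-1/3}$. Independent positions are those of the contamination model of Alqallaf et al.\ (2009). If entire rows are instead outlying with probability $\varepsilon$, then $g=p\varepsilon$. The critical rate is then $1/p$, the value known for Tyler's estimator (D\"umbgen and Tyler, 2005).

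\section{Discussion}\label{sec:disc}

Super heavy tails protect the CSM against almost all outlier configurations under very weak conditions on the prior. Protection against all configurations also depends on the upper tail of the prior for $\Sigma$. The breakdown number of the inverse-Wishart prior is about $n+\nu$ cells out of $np$, and the exponential factor in Corollary~\ref{cor:tilt} removes this limit.

We have not found a closed formula for $\rho(\Lc)$ that is valid for every pattern. Theorem~\ref{thm:random} leaves open the case $g=1$ and the case where $p$ grows with $n$. An exact criterion for sparsity-inducing priors on $\Sigma^{-1}$ would also be of interest.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Alqallaf, F., Van Aelst, S., Yohai, V.~J. and Zamar, R.~H. (2009). Propagation of outliers in multivariate data. \emph{Ann. Statist.} 37, 311--331.

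Arashi, M. and Sadeghkhani, A. (2026). Sparse Bayesian multivariate regression with a decoupled outlier component. arXiv:2606.09307.

Desgagn\'e, A. (2015). Robustness to outliers in location--scale parameter model using log-regularly varying distributions. \emph{Ann. Statist.} 43, 1568--1595.

D\"umbgen, L. and Tyler, D.~E. (2005). On the breakdown properties of some multivariate M-functionals. \emph{Scand. J. Statist.} 32, 247--264.

Gagnon, P. (2025). Simple proof of robustness for Bayesian heavy-tailed linear regression models. arXiv:2501.06349.

Gagnon, P., Desgagn\'e, A. and B\'edard, M. (2020). A new Bayesian approach to robustness against outliers in linear regression. \emph{Bayesian Anal.} 15, 389--414.

Hamura, Y., Irie, K. and Sugasawa, S. (2022). Log-regularly varying scale mixture of normals for robust regression. \emph{Comput. Statist. Data Anal.} 173, 107517.

Hamura, Y., Irie, K. and Sugasawa, S. (2024). Posterior robustness with milder conditions: contamination models revisited. \emph{Statist. Probab. Lett.} 210, 110130.

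Hamura, Y., Irie, K. and Sugasawa, S. (2025). Outlier-robust Bayesian multivariate analysis with correlation-intact sandwich mixture. arXiv:2508.18004.

Han, T.~S. (1978). Nonnegative entropy measures of multivariate symmetric correlations. \emph{Inform. Control} 36, 133--156.

Karger, D.~R., Klein, P.~N. and Tarjan, R.~E. (1995). A randomized linear-time algorithm to find minimum spanning trees. \emph{J. ACM} 42, 321--328.

Maronna, R.~A. (1976). Robust M-estimators of multivariate location and scatter. \emph{Ann. Statist.} 4, 51--67.

Miller, C. (1994). Exponentiation is hard to avoid. \emph{Proc. Amer. Math. Soc.} 122, 257--259.

Raymaekers, J. and Rousseeuw, P.~J. (2023). Challenges of cellwise outliers. arXiv:2302.02156.
\par\endgroup

\newpage
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
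\renewcommand{\thelem}{S\arabic{lem}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Notation and a representation of the likelihood}

We write $A\lesssim B$ if $A\le CB$ for a constant $C$. The constant never depends on the values of the outliers, and it does not depend on $\theta$ unless we say that $\theta$ is fixed. The norm of a matrix is its spectral norm, and $\log^+=\max(0,\log)$. Put $b_l=x_l^\top\beta$ and $r_l=y_l-b_l$. For $y_*\ge3$ define
\[
\ell_y(\theta)=\frac{p(y\mid\theta)}{\prod_{l\in\Lc}\pi(y_l)},\quad
\ell_\infty(\theta)=\phi^mp(y_\Kc\mid\theta),\quad
Z_y=\int\ell_y\,d\Pi,\quad Z_\infty=\int\ell_\infty\,d\Pi .
\]
All four quantities are positive. By Tonelli's theorem, $Z_\infty<\infty$ for almost all $y_\Kc$. When $Z_\infty<\infty$, the triangle inequality gives
\begin{equation}\label{eq:tv}
D(y)=\frac12\int\Big|\frac{\ell_y}{Z_y}-\frac{\ell_\infty}{Z_\infty}\Big|d\Pi\le\frac1{Z_\infty}\int|\ell_y-\ell_\infty|\,d\Pi .
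\end{equation}

The joint density of $(y_\Kc,u_\Lc)$, as a function of $u_\Lc$, is
\[
f(u_\Lc\mid\theta)=\E_{t_\Kc}\Big[\prod_{i=1}^n{\rm N}_p(u_i\mid0,\Sigma)\prod_{l\in\Kc}|t_l|^{-1}\Big],\qquad u_l=r_l/t_l\ \ (l\in\Kc).
\]
Let $\mu_r$ be the image of the measure $|t|^{-1}\pi(t)dt$ under $t\mapsto r/t$. Its mass is at most one, and for $r\ne0$,
\begin{equation}\label{eq:mu}
\mu_r(du)=\frac{\gamma}{2|r|}(1+\log|r/u|)^{-a}\,\one[0<|u|<|r|]\,du .
\end{equation}
With $\kappa_l=\{(1-\phi)\delta_{r_l}+\phi\mu_{r_l}\}/\pi(y_l)$, we have
\begin{equation}\label{eq:rep}
\ell_y(\theta)=\int f(u_\Lc\mid\theta)\prod_{l\in\Lc}\kappa_l(du_l),\qquad
\ell_\infty(\theta)=\int f(u_\Lc\mid\theta)\prod_{l\in\Lc}\phi\,du_l .
\end{equation}
It therefore suffices to compare $\kappa_l$ with $\phi\,\Leb$, where $\Leb$ is Lebesgue measure. For $\delta\in(0,1]$ and a locally finite signed measure $\eta$ on a Euclidean space, let
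\[
\|\eta\|_\delta=\int\prod_l(1+|u_l|)^{-1-\delta}\,|\eta|(du).
\]

\begin{lem}\label{lem:kernel}
Let $y_*\ge3$.
\begin{itemize}
\item[(a)] If $|y_l|>2|b_l|$, the density $w_l$ of $\mu_{r_l}/\pi(y_l)$ satisfies, for $u\ne0$,
\[
w_l(u)\le2(2+\log^+|u|)^a,\qquad
|w_l(u)-1|\lesssim\frac{(1+|b_l|)(2+|\log|u||)^{a+1}}{\log|y_l|},
\]
and $w_l(u)\ge2^{-a-1}$ for $1/2\le|u|\le1$. For fixed $b_l$ and $u\neq0$, $\{w_l(u)-1\}\log|y_l|\to a\log|u|$ as $|y_l|\to\infty$.
\item[(b)] For all $\theta$,
$\ \big\|\bigotimes_{l\in\Lc}\kappa_l-\phi^m\Leb\big\|_\delta\lesssim(1+\|\beta\|)^{2m}/\log y_*$.
\item[(c)] For every $\theta$ and $y_\Kc$, $\ell_y(\theta)\to\ell_\infty(\theta)$ as $y_*\to\infty$.
\end{itemize}
\end{lem}

\begin{proof}
We drop the subscript $l$.

(a) Here $1/2\le|r/y|\le3/2$. For $|u|<|r|$, (\ref{eq:mu}) gives $w(u)=|y/r|z^a$, where
\[
z=\frac{1+\log|y|}{1+\log|r/u|},\qquad
z-1=\frac{\log|uy/r|}{1+\log|r/u|}=\frac{z\log|uy/r|}{1+\log|y|}.
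\]
The first expression for $z-1$ gives $z\le2+\log^+|u|$, and hence the bound on $w$. The second then gives $|z-1|\le(2+|\log|u||)^2/\log|y|$. Now use $|z^a-1|\le a\max(1,z)^{a-1}|z-1|$ and $\big||y/r|-1\big|\le2|b|/|y|$ to obtain the bound on $|w-1|$. The limit follows from the same expressions.

For $|u|\ge|r|$ we have $w(u)=0$ and $\log|y|\le\log2+\log|u|$, so both bounds hold again. For $1/2\le|u|\le1$ we have $|u|<|r|$ and $|r/u|\le3|y|$. Thus $z\ge1/2$, which gives the lower bound.

(b) We claim that
\begin{equation}\label{eq:one}
\|\kappa-\phi\,\Leb\|_\delta\lesssim(1+|b|)^2/\log|y| .
\end{equation}
If $|y|\le2|b|$, the left side is at most $1/\pi(y)+2/\delta\lesssim|y|^2/\log|y|$, which suffices. If $|y|>2|b|$, the atom contributes at most
\begin{equation}\label{eq:atom}
(1+|r|)^{-1-\delta}/\pi(y)\lesssim|y|^{-\delta}(\log|y|)^a\lesssim|y|^{-\delta/2},
\end{equation}
and the rest is bounded by integrating the estimate for $|w-1|$. This proves (\ref{eq:one}), and also $\|\kappa\|_\delta\lesssim(1+|b|)^2$. The norm is multiplicative on product measures, so (b) follows by replacing the $m$ factors one at a time.

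(c) For fixed $\theta$,
\[
f(u_\Lc\mid\theta)\lesssim\exp\{-\|u_\Lc\|^2/(2\tr\Sigma)\}\lesssim\prod_{l\in\Lc}(1+|u_l|)^{-2}.
\]
Apply (\ref{eq:rep}) and (b) with $\delta=1$.
\end{proof}

\section{Theorem~\ref{thm:ae}}

\subsection{A maximal inequality}

Fix $c_\Lc$ and $B\ge2$, and let
\[
\Hc=\{(c_\Kc,d_\Lc):\ |c_l|\le B\ (l\in\Kc),\ \ 1/B\le|d_l|\le B\ (l\in\Lc)\}.
\]
Write $y(\omega)=c+\omega d$. Choose $\omega_0\ge6B$ such that
\begin{equation}\label{eq:shell}
\omega/(2B)\le|y_l(\omega)|\le2B\omega\qquad\text{on }\Hc,\text{ for }l\in\Lc\text{ and }\omega\ge\omega_0 .
\end{equation}
Let $\E_\theta$ be the expectation over $(t,y)$ under the model, and let $\one_B$ indicate that $|y_l|\le B$ for all $l\in\Kc$. Put
\[
P_B=\E_\theta[\one_B],\quad
\Lambda=\log(3+\|\beta\|+\tr\Sigma),\quad
\Gamma=(1+\|\beta\|)\big(1+\sqrt{\tr\Sigma^{-1}}\big).
\]

\begin{lem}\label{lem:max}
With integrals taken with respect to Lebesgue measure on $\Hc$,
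\[
\sup_{\omega\ge\omega_0}\int_\Hc\ell_{y(\omega)}(\theta)\lesssim\Lambda^{am}P_B^{4/5},\qquad
\int_\Hc\sup_{\omega\ge\omega_0}\ell_{y(\omega)}(\theta)\lesssim\Gamma\Lambda^{am}P_B^{4/5}.
\]
\end{lem}

The idea of differentiating along the ray and then integrating over the data comes from Step~3 in the proof of Theorem~2 of Hamura et al.\ (2025). The gain here comes from two facts: each data point is reached from $\Hc$ only during a bounded interval of $\log\omega$, and the factor $P_B$ is retained.

\begin{proof}
Given $t$, let $p_t(y)$ be the normal density of $y$. Put $u_l=(y_l-b_l)/t_l$ and $Q=(\sum_iu_i^\top\Sigma^{-1}u_i)^{1/2}$. Then $|u_l|\le Q\sqrt{\tr\Sigma}$, and $Q^2\sim\chi^2_{np}$ under the model. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\E_\theta[(1+Q)^{am+2}\one_B]\lesssim P_B^{4/5}.
\end{equation}

Let $\omega_1=\omega_0+4B\max_{l\in\Lc}|b_l|$. Put $\tau(t)=\omega_1$ if $t_l\ne1$ for all $l\in\Lc$, and $\tau(t)=\infty$ otherwise. We split $p(y(\omega)\mid\theta)=\E_t[p_t(y(\omega))]$ according to whether $\omega\ge\tau(t)$ or $\omega<\tau(t)$.

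\emph{The part with $\omega\ge\tau(t)$.} This part is zero for $\omega<\omega_1$. For $\omega\ge\omega_1$ we have $|y_l|>2|b_l|$ on $\Lc$. By Lemma~\ref{lem:kernel}(a), its contribution to $\ell_{y(\omega)}$ is
\[
\phi^m\int f\prod_{l\in\Lc}w_l(u_l)\,du_\Lc\lesssim\int f\prod_{l\in\Lc}(2+\log^+|u_l|)^a\,du_\Lc .
\]
The right side does not involve $\omega$ or $d$. Since $2+\log^+|u_l|\lesssim\Lambda(1+Q)$, its integral over $\Hc$ is $\lesssim\Lambda^{am}\E_\theta[(1+Q)^{am}\one_B]$. By (\ref{eq:holder}), this part satisfies both claimed bounds.

\emph{The part with $\omega<\tau(t)$.} By (\ref{eq:shell}), its contribution is $\lesssim\E_t[F_t(\omega)\one[\omega<\tau(t)]]$, where
\[
F_t(\omega)=\omega^m(\log\omega)^{am}p_t(y(\omega)).
\]
The map $(c_\Kc,d_\Lc)\mapsto y(\omega)$ has Jacobian $\omega^m$. Let $\Hc_\omega$ be the image of $\Hc$ under this map.

Suppose that $y\in\Hc_\omega$ and $\omega<\tau(t)$. Then either $\omega<\omega_1$, or some $l\in\Lc$ has $t_l=1$, in which case $\omega/(2B)\le|b_l|+|u_l|$. In both cases $\log\omega\lesssim\Lambda(1+Q)$. A change of variables therefore gives, for $j\in\{0,2\}$,
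\begin{equation}\label{eq:change}
\int_\Hc\E_t\big[(1+Q)^jF_t(\omega)\one[\omega<\tau(t)]\big]
\lesssim\Lambda^{am}\,\E_\theta\big[(1+Q)^{am+j}\one[y\in\Hc_\omega]\big].
\end{equation}
Since $\one[y\in\Hc_\omega]\le\one_B$, the case $j=0$ and (\ref{eq:holder}) complete the proof of the first bound.

For the second bound, put $v_l=(c_l-b_l)/t_l$ for every cell. Then $|v_l|\lesssim1+\|\beta\|$, because $|t_l|\ge1$. Along the ray, $\omega\,\partial u_l/\partial\omega=u_l-v_l$. Hence
\[
\Big|\omega\frac{\partial}{\partial\omega}\log p_t(y(\omega))\Big|
=\Big|\sum_iu_i^\top\Sigma^{-1}(u_i-v_i)\Big|
\le Q^2+Q\Big(\tr\Sigma^{-1}\sum_lv_l^2\Big)^{1/2},
\]
and so $|F_t'(\omega)|\lesssim\Gamma(1+Q)^2F_t(\omega)/\omega$. By the fundamental theorem of calculus,
\[
\sup_{\omega\ge\omega_0}F_t(\omega)\one[\omega<\tau]\lesssim F_t(\omega_0)\one[\omega_0<\tau]
+\Gamma\int_{\omega_0}^\infty(1+Q)^2F_t(\omega)\one[\omega<\tau]\frac{d\omega}{\omega}.
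\]
Apply $\int_\Hc\E_t$ to this inequality and use (\ref{eq:change}). For any $l\in\Lc$, the event $y\in\Hc_\omega$ forces $|y_l-c_l|/\omega\in[1/B,B]$. Therefore
\[
\int_{\omega_0}^\infty\one[y\in\Hc_\omega]\frac{d\omega}\omega\le2(\log B)\one_B ,
\]
and (\ref{eq:holder}) gives the second bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ae}}

{\bf Step 1: the effect of (I).} Given $t_l$, the variable $y_l$ in cell $l=(i,k)$ is normal with mean $b_l$ and variance at least $\Sigma_{kk}$. Its density is therefore at most $\min\{\Sigma_{kk}^{-1/2},|y_l-b_l|^{-1}\}$, and
\[
\Pp_\theta(|y_l|\le B)\lesssim\min\{(1+\Sigma_{kk})^{-1/2},(1+|b_l|)^{-1}\}.
\]
Under (I), each column has a non-outlier, so $P_B\lesssim(1+\tr\Sigma)^{-1/2}$.

If $q\ge1$, consider the second largest of the $n$ numbers $\max_{k\in\Kc(i)}|x_{i,k}^\top\beta|$, with $\max\emptyset=0$. It is continuous and positively homogeneous in $\beta$, and (I) makes it positive on the unit sphere. It is thus at least a constant multiple of $\|\beta\|$. Rows are independent, so $P_B\lesssim(1+\|\beta\|)^{-2}$. Combining the two bounds gives $P_B^{4/5}\lesssim(1+\|\beta\|)^{-6/5}(1+\tr\Sigma)^{-1/10}$, and hence
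\begin{equation}\label{eq:free}
(1+\|\beta\|)\Lambda^{am}P_B^{4/5}\lesssim1 .
\end{equation}

{\bf Step 2: convergence almost everywhere.} Under either assumption of the theorem, $\Gamma\Lambda^{am}P_B^{4/5}$ is $\Pi$-integrable. By Lemma~\ref{lem:max} and Tonelli's theorem, $\sup_{\omega\ge\omega_0}\ell_{y(\omega)}$ is $\Pi$-integrable at almost every point of $\Hc$. At such a point, Lemma~\ref{lem:kernel}(c) and dominated convergence give $\int|\ell_{y(\omega)}-\ell_\infty|d\Pi\to0$. Hence $D\to0$ by (\ref{eq:tv}). Moreover $Z_{y(\omega)}\to Z_\infty$, so the density $\ell_{y(\omega)}/Z_{y(\omega)}$ converges at every $\theta$. Letting $B$ run through the integers proves the first assertion.

{\bf Step 3: convergence in measure.} Assume only (I), and put $J_\omega(\theta)=\int_\Hc|\ell_{y(\omega)}(\theta)-\ell_\infty(\theta)|$. For each $\theta$, the second bound of Lemma~\ref{lem:max} supplies a dominating function on $\Hc$, so $J_\omega(\theta)\to0$. The first bound, (\ref{eq:free}) and $\int_\Hc\ell_\infty\lesssim1$ show that $J_\omega(\theta)$ is bounded uniformly in $(\omega,\theta)$. Thus $\int J_\omega\,d\Pi\to0$. By Tonelli's theorem and (\ref{eq:tv}), $Z_\infty D\to0$ in $L^1(\Hc)$. Since $Z_\infty$ is positive and free of $\omega$, $D\to0$ in measure on $\Hc$. These sets increase to a set of full measure as $B\to\infty$. \qed

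\section{Proposition~\ref{prp:sharp}}

Fix a ray with $Z_\infty<\infty$. Constants in this section may depend on the ray and on $\phi$. It suffices to find $\omega_j\to\infty$ along which $Z_y\to\infty$. Indeed, Lemma~\ref{lem:kernel}(c) then gives $\ell_y/Z_y\to0$ pointwise, and
\[
1-D(y)=\int\min(\ell_y/Z_y,\ \ell_\infty/Z_\infty)\,d\Pi\to0
\]
by dominated convergence. (We set $D=1$ if $Z_y=\infty$.) We first construct discrete priors.

(a) Take $l_0\in\Lc$ with $x_{l_0}\ne0$. For non-zero integers $j$, put mass proportional to $e^{-|j|}$ at the point $\theta_j$ given by
\[
\beta=jx_{l_0}/\|x_{l_0}\|^2,\qquad\Sigma=\sigma_j^2I_p,\qquad\sigma_j=\exp(-|j|-|j|^{1/2}).
\]
The stated moment properties hold. For all $j$ with the sign of $d_{l_0}$ and $|j|$ large, the ray reaches $y_{l_0}=j$ at some $\omega_j$. At that point the residual $r_{l_0}$ under $\theta_j$ is zero, and all other residuals are $O(|j|)$.

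Under $\theta_j$ the residuals are independent. Their common density $f_j$ is a scale mixture of centred normals, so it decreases in $|r|$, and $f_j(0)\gtrsim1/\sigma_j$. Restricting (\ref{eq:mu}) to $\sigma_j/2<|u|<\sigma_j$ gives
\[
f_j(r)\gtrsim r^{-1}\{1+\log(2r/\sigma_j)\}^{-a}\qquad(r\ge1).
\]
Each cell other than $l_0$ therefore contributes a factor $\gtrsim|j|^{-1-a}$. Since $\pi$ is bounded, $Z_y\gtrsim\exp(|j|^{1/2})|j|^{-(1+a)np}\to\infty$.

(b) For $j\ge1$, put mass proportional to $j2^{-amj}$ at the point $\theta_j$ given by $\beta=0$ and $\Sigma=\sigma_j^2I_p$, where $\sigma_j=\exp(2^j)$. Then $\Gamma$ is bounded and $\E[\Lambda^s]<\infty$ for $s<am$. At $\omega_j=\sigma_j$, the term with all $t_l=1$ gives $p(y\mid\theta_j)\gtrsim\sigma_j^{-m}$, while $\prod_l\pi(y_l)\lesssim\sigma_j^{-m}2^{-amj}$. Hence $Z_y\gtrsim j$.

To obtain a prior density, note that $p(y\mid\theta)$ is positive and jointly continuous. Spread the $j$th atom uniformly over a small neighbourhood in $(\beta,\Sigma)$ on which $p(y\mid\theta)\ge p(y\mid\theta_j)/2$, for all $\|y\|\le j^2$ in case (a) and for all $\|y\|\le\sigma_j^2$ in case (b). Every ray satisfies these bounds at $\omega_j$ for large $|j|$. Sufficiently small neighbourhoods also preserve the moment properties. \qed

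\section{Theorem~\ref{thm:main}}

\subsection{Lemma for the proof}

\begin{lem}\label{lem:index}
Write $\rho=\rho(\Lc)$.
\begin{itemize}
\item[(a)] $\Delta(U+V)\le(1+\|V\|)^p\Delta(U)$ for all $n\times p$ matrices $U$ and $V$.
\item[(b)] $\prod_l(1+|u_l|)\lesssim\Delta(U)^\rho$ on $\Mc_\Lc$. There is a sequence in $\Mc_\Lc$ with $\|U\|\to\infty$ along which $\prod_l(1+|u_l|)\gtrsim\Delta(U)^\rho$.
\item[(c)] The inequalities (\ref{eq:rank}) hold.
\end{itemize}
\end{lem}

\begin{proof}
In terms of singular values, $\Delta(U)=\prod_j\{1+s_j(U)^2\}^{1/2}$. Part (a) follows from Weyl's inequality $s_j(U+V)\le s_j(U)+\|V\|$, since $1+(s+v)^2\le(1+v)^2(1+s^2)$ for $s,v\ge0$.

For (b), define for $x\ge1$
\[
\psi(x)=\max\Big\{\prod_{l\in\Lc}(1+|u_l|):\ U\in\Mc_\Lc,\ \Delta(U)\le x\Big\}.
\]
Since $|u_l|\le\Delta(U)$, the maximum is attained and $\psi(x)\le(2x)^m$. A matrix with one non-zero entry shows that $\psi(x)\ge x$. By the Tarski--Seidenberg theorem, $\psi$ is semialgebraic.

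We use the following standard fact: a semialgebraic function on a half-line that is not eventually zero is asymptotic to $Cx^s$ as $x\to\infty$, for some real $s$ and $C\neq0$. It is a special case of the growth dichotomy of Miller (1994). For $\psi$ we must have $1\le s\le m$. It follows that $\prod_l(1+|u_l|)\le\psi(\Delta(U))\lesssim\Delta(U)^s$. A maximizer $U$ for $x=j$ satisfies $\prod_l(1+|u_l|)=\psi(j)\gtrsim j^s\ge\Delta(U)^s$, and these maximizers have $\|U\|\to\infty$ as $j\to\infty$. Thus $s=\rho$, which proves (b) and $\rho\le m$.

Finally, for $U=\omega V$ the product has order $\omega^{|\supp V|}$, while $\Delta(U)$ has order $\omega^{\rank V}$. This gives the other half of (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $y_\Kc$; constants may depend on it. Since $|t_l|\ge1$, the density of any $j$ cells is at most $(\tr\Sigma^{-1})^{j/2}$. The Wishart distribution has all moments, so $Z_y$ and $Z_\infty$ are always finite.

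Integration against the inverse-Wishart density turns $\prod_i{\rm N}_p(u_i\mid0,\Sigma)$ into a constant multiple of $|S+U^\top U|^{-(n+\nu)/2}$. The matrix $S$ lies between two positive multiples of $I_p$. Therefore
\begin{equation}\label{eq:matt}
\Delta(U)^{-(n+\nu)}\lesssim\int\prod_i{\rm N}_p(u_i\mid0,\Sigma)\,\Pi_\nu(d\Sigma)\lesssim\Delta(U)^{-(n+\nu)} .
\end{equation}
For a set of cells $\Gc$, let $U^\Gc$ denote $U$ with the entries outside $\Gc$ replaced by zero.

\medskip\noindent{\bf Step 1: the upper bound in (i).}
Choose $\delta\in(0,1]$ with $(1+\delta)\rho(\Lc)\le n+\nu$. In the definition of $f$, the entries $u_l=r_l/t_l$ for $l\in\Kc$ satisfy $|u_l|\lesssim1+\|\beta\|$. By (\ref{eq:matt}) and Lemma~\ref{lem:index}(a) and (b),
\begin{align*}
\int f(u_\Lc\mid\theta)\,\Pi_\nu(d\Sigma)
&\lesssim(1+\|\beta\|)^{p(n+\nu)}\Delta(U^\Lc)^{-(n+\nu)}\\
&\lesssim(1+\|\beta\|)^{p(n+\nu)}\prod_{l\in\Lc}(1+|u_l|)^{-1-\delta}.
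\end{align*}
The measures $\kappa_l$ do not involve $\Sigma$. So (\ref{eq:rep}), Tonelli's theorem and Lemma~\ref{lem:kernel}(b) give
\begin{equation}\label{eq:L1}
\int|\ell_y-\ell_\infty|\,d\Pi_\nu\lesssim\frac{\E[(1+\|\beta\|)^{p(n+\nu)+2m}]}{\log y_*}\qquad(y_*\ge3).
\end{equation}
The upper bound now follows from (\ref{eq:tv}).

\medskip\noindent{\bf Step 2: the lower bound in (i).}
Suppose that $D(y)\log y_*\to0$ along a sequence with $y_*\to\infty$. Passing to a subsequence, we may assume that $\log y_*/\log|y_l|\to\alpha_l\in[0,1]$ for each $l\in\Lc$, where $\max_l\alpha_l=1$. Convergence in $L^1$ gives almost sure convergence along a further subsequence, so we may also assume that
\begin{equation}\label{eq:as}
(\log y_*)\Big(\frac{\ell_y(\theta)}{\ell_\infty(\theta)}\frac{Z_\infty}{Z_y}-1\Big)\to0\qquad\text{for $\Pi_\nu$-almost all }\theta .
\end{equation}

Fix $\theta$ and expand the product of the $\kappa_l$ in (\ref{eq:rep}). Recall that $f\lesssim\prod_l(1+|u_l|)^{-2}$. By (\ref{eq:atom}) with $\delta=1$, the terms containing an atom are $O(y_*^{-1/2})$. By Lemma~\ref{lem:kernel}(a), the function $(\log y_*)\{\prod_lw_l(u_l)-1\}$ converges to $a\sum_l\alpha_l\log|u_l|$ and is dominated by a multiple of $\prod_l(2+|\log|u_l||)^{a+1}$. Hence
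\[
(\log y_*)\Big(\frac{\ell_y(\theta)}{\ell_\infty(\theta)}-1\Big)\to G(\theta)=a\sum_{l\in\Lc}\alpha_l\,\E_\theta\big[\log|u_l|\ \big|\ y_\Kc\big],
\]
which is finite. Together with (\ref{eq:as}), this gives $(\log y_*)\log(Z_y/Z_\infty)\to G(\theta)$ for almost all $\theta$. So $G$ is almost surely constant.

Let $\sigma^2$ be the smallest eigenvalue of $\Sigma$. Given $y_\Kc$, the law of $u_l$ is a mixture of normals with variance at least $\sigma^2$, so its density is at most $1/(2\sigma)$. Therefore
\[
\E_\theta\big[\log|u_l|\ \big|\ y_\Kc\big]\ge\log\sigma+\frac1{2\sigma}\int_{-\sigma}^\sigma\log|u/\sigma|\,du=\log\sigma-1 .
\]
Under $\Pi_\nu$, $\sigma$ exceeds any given bound with positive probability. Thus $G$ is not almost surely constant, a contradiction.

\medskip\noindent{\bf Step 3: a criterion for explosion.}
Suppose that $y_*\to\infty$ and that, for a fixed non-empty $\Gc\subset\Lc$,
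\begin{equation}\label{eq:crit}
\prod_{l\in\Gc}|y_l|\gtrsim\Delta(y^\Gc)^{n+\nu}.
\end{equation}
We show that the posterior explodes. Restrict $\beta$ to a bounded set, and $\phi$ to a compact subset of $(0,1)$, chosen so that the restriction has positive prior probability. In (\ref{eq:rep}) keep only
\begin{itemize}
\item the value $t_l=1$ for $l\in\Kc$;
\item the atom of $\kappa_l$ for $l\in\Gc$;
\item the part of $\kappa_l$ on $1/2\le|u_l|\le1$ for $l\in\Lc\setminus\Gc$.
\end{itemize}
The last parts have masses bounded away from zero, by Lemma~\ref{lem:kernel}(a). The matrix $U-y^\Gc$ is now bounded. By (\ref{eq:matt}), Lemma~\ref{lem:index}(a) and (\ref{eq:crit}),
\[
Z_y\gtrsim\Delta(y^\Gc)^{-(n+\nu)}\prod_{l\in\Gc}\frac1{\pi(y_l)}\gtrsim(\log y_*)^a\to\infty .
\]

On the other hand, the density of $\Pi_\nu$ with respect to $\Pi_{\nu+m}$ is proportional to $|\Sigma|^{m/2}$, which is bounded on $\{\tr\Sigma\le M\}$. Since $\rho(\Lc)\le m<n+\nu+m$, the bound (\ref{eq:L1}) applies to $\Pi_{\nu+m}$. So $\int_{\tr\Sigma\le M}\ell_y\,d\Pi_\nu$ stays bounded. Dividing by $Z_y$ gives $\Pi_\nu(\tr\Sigma\le M\mid y)\to0$.

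\medskip\noindent{\bf Step 4: parts (ii) and (iii).}
For (ii), take the sequence $U_j=(u_{j,l})$ from Lemma~\ref{lem:index}(b). Along a subsequence, each $|u_{j,l}|$ either stays bounded or tends to infinity. Let $\Gc\ne\emptyset$ be the set of cells of the second kind. Put $y_l=u_{j,l}$ on $\Gc$, and $y_l=j$ on $\Lc\setminus\Gc$. Then $y_*\to\infty$ and $U_j-y^\Gc$ is bounded, so
\[
\prod_{l\in\Gc}|y_l|\gtrsim\prod_{l\in\Lc}(1+|u_{j,l}|)\gtrsim\Delta(U_j)^{\rho(\Lc)}\gtrsim\Delta(y^\Gc)^{n+\nu}.
\]
This is (\ref{eq:crit}).

For (iii), take $\Gc=\supp V$. Then $\prod_{l\in\Gc}|y_l|\gtrsim\omega^{|\Gc|}$ and $\Delta(y^\Gc)\lesssim\Delta(\omega V)\lesssim\omega^{\rank V}$, so (\ref{eq:crit}) holds again. \qed

\subsection{Proof of Corollary~\ref{cor:tilt}}

The bound (\ref{eq:L1}) and the finiteness of $Z_\infty$ pass to any prior bounded by a multiple of $\Pi_\nu$, and (\ref{eq:tv}) then applies. For the second assertion take $\nu=\nu_0+m$, and note that $|\Sigma|^{m/2}\exp(-\lambda\tr\Sigma)$ is bounded. \qed

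\section{Theorem~\ref{thm:number}}

Write $R=R(\Lc)$. Applying (\ref{eq:rank}) to the indicator matrix of a submatrix gives $\rho(\Lc)\ge R$.

For the upper bound, let $U\in\Mc_\Lc$ have singular values $s_1\ge s_2\ge\cdots$, padded with zeros. We may assume $s_1\ge1$. Put $\tau=\max(1,s_2)$. There are unit vectors $\xi$ and $\zeta$ such that $|u_{i,k}-s_1\xi_i\zeta_k|\le\tau$ for all cells. With $A_{i,k}=s_1|\xi_i\zeta_k|/\tau$, this gives
\[
A_l\le1\quad(l\in\Kc),\qquad 1+|u_l|\le3\tau\max(1,A_l)\quad(l\in\Lc).
\]
Put $H=\log(s_1/\tau)\ge0$, and define
\[
I_x=\{i:-\log|\xi_i|<x\},\qquad J_x=\{k:H+\log|\zeta_k|>x\}.
\]
On $I_x\times J_x$ we have $A_{i,k}>1$. Hence $I_x\times J_x\subset\Lc$ and $|I_x||J_x|\le R$. Since $|\xi_i|\le1$ and $|\zeta_k|\le1$,
\[
\sum_{i,k}\log^+A_{i,k}=\int_0^H|I_x||J_x|\,dx\le RH .
\]
With $s=\max(R,m/2)$, we conclude that
\[
\prod_{l\in\Lc}(1+|u_l|)\le3^m\tau^m(s_1/\tau)^R\le3^m(s_1\tau)^s\le3^m\Delta(U)^s .
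\]
Thus $\rho(\Lc)\le s$. Part (i) now follows from Theorem~\ref{thm:main}.

For (ii), the case $np<n+\nu$ follows from $\rho(\Lc)\le m\le np$. Otherwise let $(j,k)$ attain $m^*$. A $j\times k$ submatrix is a pattern for which robustness fails. Since $j\le n<n+\nu$, we have $k\ge2$, and minimality gives $j(k-1)<n+\nu$. Hence $m^*\le2j(k-1)<2(n+\nu)$. A pattern with $m<m^*$ is therefore covered by (i). It has $R<n+\nu$, because otherwise $m\ge R\ge m^*$. \qed

\section{Theorem~\ref{thm:random}}

Let $P$ be the law of $\Kc(1)$, and let $P_n$ be the empirical law of $\Kc(1),\dots,\Kc(n)$. Put $e_n=p\sum_A|P_n(A)-P(A)|$, which tends to zero almost surely. We prove that $|\rho(\Lc_n)/n-g|\le e_n$.

\medskip\noindent{\bf Step 1: reduction to log-determinants.}
Take $U\in\Mc_{\Lc_n}$ with rows $u_i^\top$, and put $W=I_p+U^\top U$. For $A\subset\{1,\dots,p\}$ let $h(A)=\log|W_{A,A}|$, with $h(\emptyset)=0$. Write $h_*=\log|W|=2\log\Delta(U)$. For $k\notin A$, the Schur complement formula gives
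\begin{align*}
h(k\mid A)&:=h(A\cup\{k\})-h(A)\\
&=\log\min\{z^\top Wz:\ z_k=1,\ z_j=0\text{ for }j\notin A\cup\{k\}\}.
\end{align*}
So $h(k\mid A)$ is non-negative and non-increasing in $A$, and it is at most $h_*$.

If $A=\Kc(i)$, every admissible $z$ has $u_i^\top z=u_{i,k}$, and hence $z^\top Wz\ge1+u_{i,k}^2$. Put $F(A)=\sum_{k\notin A}h(k\mid A)\in[0,ph_*]$. Then
\begin{equation}\label{eq:ent}
\sum_{l\in\Lc_n}\log(1+u_l^2)\le n\sum_AP_n(A)F(A)\le n\sum_AP(A)F(A)+ne_nh_* .
\end{equation}

\noindent{\bf Step 2: the upper bound.}
We average over subsets of equal size, as in the entropy inequalities of Han (1978). Let $\eta_j$ be the mean of $h(k\mid A)$ over all pairs with $|A|=j$ and $k\notin A$, and put $\eta_p=0$. Adding the coordinates in a uniformly random order shows that $\eta_0\ge\dots\ge\eta_{p-1}\ge0$ and $\sum_j\eta_j=h_*$. The differences $\lambda_r=\eta_{r-1}-\eta_r$ are thus non-negative, with $\eta_j=\sum_{r>j}\lambda_r$ and $\sum_{r=1}^pr\lambda_r=h_*$. By permutation invariance,
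\[
\sum_AP(A)F(A)=\E[(p-N)\eta_N]=\sum_{r=1}^p\lambda_r\E\big[(p-N)\one[N<r]\big]\le gh_* .
\]
Inserting this in (\ref{eq:ent}) gives $\prod_l(1+u_l^2)^{1/2}\le\Delta(U)^{n(g+e_n)}$. Since $1+|u|\le\{2(1+u^2)\}^{1/2}$, we obtain $\rho(\Lc_n)\le n(g+e_n)$.

\medskip\noindent{\bf Step 3: the lower bound.}
Let $r$ attain $g$, and define $V\in\Mc_{\Lc_n}$ by
\[
v_{i,k}=\one[|\Kc(i)|<r]\prod_{j\in\Kc(i)}(k-j).
\]
Each row lists the values of a polynomial of degree less than $r$, so $\rank V\le r$. Also
\[
|\supp V|=\sum_i(p-|\Kc(i)|)\one[|\Kc(i)|<r]\ge n(rg-e_n)\ge rn(g-e_n).
\]
If $g>e_n$, then $V\neq0$ and (\ref{eq:rank}) gives $\rho(\Lc_n)\ge n(g-e_n)$. Otherwise this bound is trivial. The limit is proved.

If $g<1$, Theorem~\ref{thm:main}(i) applies for all large $n$. If $g>1$, this $V$ satisfies the hypothesis of Theorem~\ref{thm:main}(iii) for all large $n$.

\medskip\noindent{\bf Step 4: independent cells.}
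Let $N'\sim{\rm Bin}(p-1,1-\varepsilon)$. Summing over the outlying cells of a row gives $\E[(p-N)\one[N<r]]=p\varepsilon\Pp(N'<r)$, which is the stated formula. Each of these functions is continuous and strictly increasing in $\varepsilon$. Since $g_p(0)=0$ and $g_p(1)=p$, the root $\varepsilon_p$ exists and is unique.

From $\one[N'<r]/r\le1/(N'+1)$ we get, for $0<\varepsilon<1$,
\[
g_p(\varepsilon)\le p\varepsilon\,\E\Big[\frac1{N'+1}\Big]=\frac{\varepsilon(1-\varepsilon^p)}{1-\varepsilon}<\frac{\varepsilon}{1-\varepsilon}.
\]
This bound is analogous to the sampling lemma of Karger et al.\ (1995). It gives $g_p(1/2)<1$, that is, $\varepsilon_p>1/2$.

Finally, fix $\varepsilon>1/2$ and take $r=\lceil p/2\rceil$. By the law of large numbers, $\Pp(N'<r)\to1$ as $p\to\infty$. So $\liminf_pg_p(\varepsilon)\ge2\varepsilon>1$, and therefore $\varepsilon_p\to1/2$. \qed

\end{document}
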